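# Smoothness of the $\mathcal U$-Lagrangian of maximum eigenvalue functions beyond transversality

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $\mathcal U$-Lagrangian of the largest eigenvalue of a $C^\infty$ symmetric matrix mapping $A$. It is known to be $C^\infty$ when transversality holds and the subgradient lies in the relative interior of the subdifferential. We assume quadratic growth on the $\mathcal V$-space, which is automatic at relative interior subgradients. For each $k\ge2$ we replace both classical hypotheses by one weaker condition $(\mathbf T_k)$ on the derivatives of $A$ up to order $k$. It yields a $C^\infty$ $\mathcal U$-Lagrangian, a smooth trajectory of minimizers and an explicit $\mathcal U$-Hessian. It allows nonunique multipliers, boundary subgradients and functions that are not partly smooth. When $\dim\mathcal U\ge2$ the condition is exact: it holds if and only if every smooth mapping with the same derivatives up to order $k$ has a $C^\infty$ $\mathcal U$-Lagrangian.

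**Keywords** Nonsmooth optimization · Eigenvalue optimization · $\mathcal{VU}$-decomposition · $\mathcal U$-Lagrangian · Transversality · Sufficiency of jets

**Mathematics Subject Classification** 15A18 · 49J52 · 90C22 · 90C31

## 1 Introduction

Minimizing the largest eigenvalue of a symmetric matrix tends to make that eigenvalue multiple, and differentiability is then usually lost. Second-order methods therefore look for a smooth function hidden in the problem (Overton and Womersley 1995; Shapiro and Fan 1995). The $\mathcal U$-Lagrangian of Lemaréchal et al. (2000) is a natural candidate. It is obtained by minimizing over the subspace $\mathcal V$ that carries the kink.

We consider the model

$$(P)\qquad \min_{x\in R^m} f(x):=\lambda_1(A(x)),$$

where $A:R^m\to S_n$ is $C^\infty$ and $\lambda_1$ is the largest eigenvalue. Fix a point $x^*$ and a subgradient $g^*\in\partial f(x^*)$. For affine $A$, Oustry (1999) proved that the $\mathcal U$-Lagrangian is $C^\infty$ if $g^*\in\operatorname{ri}\partial f(x^*)$ and a transversality condition $(\mathbf T)$ holds. The main theorem of Huang et al. (2017, Theorem 3.5) gives this conclusion for matrix convex $A$ under the same two hypotheses.

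Transversality also underlies the chain rules of Lewis (2003) and Hare et al. (2019). Mifflin and Sagastizábal (2003) relax it by discarding redundant structure functions, and Liu (2026) computes the $\mathcal U$-Hessian under partial smoothness and the relative interior condition. These results give sufficient conditions. Second-order epi-derivatives exist without transversality (Torki 1999), but they do not give smoothness on a neighborhood.

Our goal is to determine how far the two hypotheses can be weakened. We do not require matrix convexity. We assume that $f-\langle g^*,\cdot\rangle$ grows quadratically on $x^*+\mathcal V$, as it always does when $g^*\in\operatorname{ri}\partial f(x^*)$. For each $k\ge2$ we introduce a condition $(\mathbf T_k)$, implied by the hypotheses of Huang et al., and prove the following in Theorem 3.1.

- Under $(\mathbf T_k)$ the $\mathcal U$-Lagrangian is $C^\infty$, and it remains so when $A$ is changed by terms of order greater than $k$.
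- If $\dim\mathcal U\ge2$, the converse holds. In that case every hypothesis on the derivatives of $A$ at $x^*$ up to order $k$ that guarantees smoothness implies $(\mathbf T_k)$.

The restriction on $\dim\mathcal U$ in the converse cannot be removed (Example 5.3).

Several ingredients come from earlier work. The algebraic part of $(\mathbf T_k)$ corresponds to the two combinations of constraint qualification and second-order condition that Feng et al. (2025) use to obtain a nonsingular generalized Jacobian in semidefinite programming; see also Bao et al. (2026). The remaining part is an order condition in the spirit of the theory of sufficient jets (Kuo 1969; Bochnak and Łojasiewicz 1971). Our main contributions are the exact orders and the proof that smoothness of the optimal value under all perturbations forces this structure.

The paper is organized as follows. Section 2 contains preliminaries. Section 3 constructs the trajectories, states the main theorem and proves sufficiency. Section 4 proves necessity. Section 5 gives explicit tests and examples, and Section 6 concludes.

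We write $S_n$ for the symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\dagger$ denotes the Moore–Penrose inverse, and $\star$ denotes the adjoint. "Smooth" means $C^\infty$.

## 2 Preparation and preliminary results

### 2.1 The $\mathcal{VU}$-decomposition

Let $r$ be the multiplicity of $\lambda_1(A(x^*))$, and let the columns of $Q_1$ be an orthonormal basis of its eigenspace. The Clarke subdifferential of $f$ is (Overton 1992)

$$\partial f(x^*)=\{DA(x^*)^\star(Q_1ZQ_1^\top):\ Z\in S_r,\ Z\succeq0,\ \operatorname{tr}Z=1\}.\tag{2.1}$$

The matrices $Z$ in (2.1) that produce $g^*$ are called *multipliers*, and they form a set $\Lambda$. Linear mappings preserve relative interiors, so $g^*\in\operatorname{ri}\partial f(x^*)$ if and only if $\Lambda$ contains a positive definite matrix. Put

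$$\mathcal V=\operatorname{lin}(\partial f(x^*)-g^*),\qquad \mathcal U=\mathcal V^\perp .$$

The following assumption is in force throughout.

**Assumption 2.1** There are $c,\delta>0$ such that $f(x^*+v)\ge f(x^*)+\langle g^*,v\rangle+c\|v\|^2$ for all $v\in\mathcal V$ with $\|v\|\le\delta$.

This holds if $f$ is strongly convex. It also holds if $g^*\in\operatorname{ri}\partial f(x^*)$, because the growth is then linear.

The $\mathcal U$-Lagrangian is

$$L_{\mathcal U}(u)=\min\{f(x^*+u+v)-\langle g^*,v\rangle:\ v\in\mathcal V,\ \|v\|\le\delta\},\qquad u\in\mathcal U,$$

and $w(u)$ denotes the set of minimizers. This is the localized form used by Eberhard et al. (2016). By compactness and Assumption 2.1, $w(u)$ shrinks to $\{0\}$ as $u\to0$. Hence decreasing $\delta$ does not change $L_{\mathcal U}$ or $w$ near $0$. For convex $f$ they agree near $0$ with the objects of Lemaréchal et al. (2000).

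**Definition 2.1** A *$k$-perturbation* of $A$ is a smooth mapping $\tilde A$ into $S_n$, defined near $x^*$, with $\tilde A(x)-A(x)=O(\|x-x^*\|^{k+1})$.

For $k\ge1$ such a perturbation preserves $\partial f(x^*)$, $\Lambda$, $\mathcal U$ and $\mathcal V$. For $k\ge2$ it also preserves Assumption 2.1. Its $\mathcal U$-Lagrangian is always taken at $(x^*,g^*)$.

### 2.2 Reduction to the first eigenspace

We use a standard reduction (cf. Shapiro and Fan 1995; Oustry 1999). For small $d$, let $\Pi(d)$ be the spectral projector of $A(x^*+d)$ for its $r$ largest eigenvalues, and set

$$Q(d)=\Pi(d)Q_1\big(Q_1^\top\Pi(d)Q_1\big)^{-1/2},$$

$$B(d)=Q(d)^\top A(x^*+d)Q(d)-\big(f(x^*)+\langle g^*,d\rangle\big)I .$$

We call the smooth mapping $B$ the *reduced mapping*. It satisfies $B(0)=0$, and

$$\ell(u):=\min_{v\in\mathcal V,\ \|v\|\le\delta}\lambda_1(B(u+v))=L_{\mathcal U}(u)-f(x^*)-\langle g^*,u\rangle .$$

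Put $R=(f(x^*)I-A(x^*))^\dagger$ and $A_d=DA(x^*)d$. From $DQ(0)d=RA_dQ_1$ we obtain $DB(0)d=Q_1^\top A_dQ_1-\langle g^*,d\rangle I$ and

$$\mathcal Q(d):=D^2B(0)[d,d]=Q_1^\top\big(D^2A(x^*)[d,d]+2A_dRA_d\big)Q_1.\tag{2.2}$$

Let $\mathcal B$ be the restriction of $DB(0)$ to $\mathcal V$.

**Lemma 2.1**

*(i) We have $\mathcal U=\ker DB(0)$ and $\Lambda=\{G\succeq0:\operatorname{tr}G=1,\ \mathcal B^\star G=0\}$. The mapping $(v,t)\mapsto\mathcal Bv-tI$ is injective on $\mathcal V\times R$.*

*(ii) Near $0$, the reduced mappings of the $k$-perturbations of $A$ are exactly the smooth mappings $B+P$ into $S_r$ with $P(d)=O(\|d\|^{k+1})$.*

*Proof* (i) The matrices $Z$ in (2.1) span $S_r$, so $\mathcal V=\operatorname{range}DB(0)^\star$. This gives the first two claims. If $\mathcal Bv=tI$, pairing with a multiplier gives $t=0$, and then $v\in\mathcal U\cap\mathcal V=\{0\}$.

(ii) The matrix $B(d)$ is a smooth function of $d$ and $A(x^*+d)$, which gives one inclusion. Conversely, $A(x^*+d)+Q(d)P(d)Q(d)^\top$ has the same projector $\Pi(d)$ for small $d$. Its reduced mapping is therefore $B+P$. □

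We shall also call $B+P$ a $k$-perturbation of $B$. In this notation the transversality condition of Huang et al. (2017, Definition 3.1) reads

$$(\mathbf T)\qquad \operatorname{range}\mathcal B+\operatorname{lin}\{I\}=S_r .$$

We need two facts from real algebraic geometry (Bochnak et al. 1998). First, by the Tarski–Seidenberg theorem, partial minima of continuous semialgebraic functions over closed balls are semialgebraic, and so are local implicit functions of polynomial systems. Second, a $C^\infty$ semialgebraic function on an open ball is real analytic (ibid., Proposition 8.1.8).

## 3 $\mathcal{VU}$-space decomposition without transversality

### 3.1 Regular pairs and smooth trajectories

Under the classical hypotheses all $r$ eigenvalues stay equal along the trajectory of minimizers. We allow some of them to separate from the largest one. For a subspace $E\subset R^r$ put

$$\mathcal F_E=\{Y\in S_r:YE=\{0\}\},\qquad \mathcal N=\{v\in\mathcal V:\mathcal Bv\in\mathcal F_E\}.$$

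**Definition 3.1** Let $G\in\Lambda$, and let $E=R^r$ or $E=\operatorname{range}G$. The pair $(G,E)$ is *regular* if

$$\operatorname{range}\mathcal B+\operatorname{lin}\{I\}+\mathcal F_E=S_r,\tag{3.1}$$

$$\langle G,\mathcal Q(\nu)\rangle>0\quad\text{for all }\nu\in\mathcal N\setminus\{0\}.\tag{3.2}$$

The pair is *full* if $E=R^r$, and *partial* otherwise.

For a full pair, (3.1) is $(\mathbf T)$ and (3.2) is void. For a partial pair, (3.1) and (3.2) are the weak strict Robinson qualification and the strong second-order condition of Feng et al. (2025), written for the problem $\min\{t:B(v)\preceq tI,\ v\in\mathcal V\}$.

Write matrices in blocks with respect to $E\oplus E^\perp$. We take as unknown $y=(v,t,Z_{11},X,Y_{22})$, with $Z_{11}$ and $Y_{22}$ symmetric, and put

$$Z=\begin{pmatrix}I\\X\end{pmatrix}Z_{11}\begin{pmatrix}I&X^\top\end{pmatrix},\qquad Y=\begin{pmatrix}-X^\top\\I\end{pmatrix}Y_{22}\begin{pmatrix}-X&I\end{pmatrix}.\tag{3.3}$$

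Then $ZY=0$. For a full pair, (3.3) means that $Z\in S_r$ is arbitrary and $Y=0$. Consider the optimality system without its sign constraints:

$$F(u,y):=\big(B(u+v)+Y-tI,\ \ D_vB(u+v)^\star Z,\ \ \operatorname{tr}Z-1\big)=0.\tag{3.4}$$

Here $D_v$ denotes differentiation along $\mathcal V$. At $u=0$ the system has the solution $y^*=(0,0,G_{11},0,0)$. Let $\mathcal H$ be the symmetric operator on $\mathcal V$ with $\langle\mathcal Hv,v\rangle=\langle G,\mathcal Q(v)\rangle$.

**Lemma 3.1** *For a regular pair, $D_yF(0,y^*)$ is invertible. Hence, for small $u$, system (3.4) has a unique solution $y(u)$ near $y^*$, and this solution is smooth.*

*Proof* The system is square. An element of the kernel satisfies

$$\mathcal B\dot v+\dot Y-\dot tI=0,\qquad \mathcal B^\star\dot Z+\mathcal H\dot v=0,\qquad \operatorname{tr}\dot Z=0,$$

where $\dot Y\in\mathcal F_E$ and $\dot Z\perp\mathcal F_E$. Pairing the first equation with $G$ gives $\dot t=0$, so $\dot v\in\mathcal N$. Pairing the second with $\dot v$ gives $\langle\mathcal H\dot v,\dot v\rangle=0$. Thus $\dot v=0$ by (3.2), and $\dot Y=0$.

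Now $\dot Z$ is orthogonal to all three summands in (3.1), so $\dot Z=0$. For a partial pair, $\dot Z_{21}=\dot XG_{11}$ with $G_{11}\succ0$, so also $\dot X=0$. □

We call $y(u)$, with the associated $v(u),t(u),Z(u),Y(u)$, the *trajectory* of the pair. The next result says when it computes the $\mathcal U$-Lagrangian.

**Proposition 3.1** *Let $(G,E)$ be regular. For all small $u$, we have $\ell(u)=t(u)$ if and only if $Z(u)\succeq0$ and $Y(u)\succeq0$. In that case $w(u)=\{v(u)\}$.*

*Proof* We first show that, for small $u\in\mathcal U$ and $v'\in\mathcal V$,

$$Z(u)\succeq0\ \text{ and }\ \lambda_1(B(u+v'))\le t(u)\quad\Longrightarrow\quad v'=v(u).\tag{3.5}$$

Suppose that (3.5) fails along $(u^j,v^j)\to0$. Put $d^j=v^j-v(u^j)\neq0$, and assume $d^j/\|d^j\|\to d$. Write $Z^j=Z(u^j)$, $Y^j=Y(u^j)$ and $W^j=t(u^j)I-B(u^j+v^j)\succeq0$. Taylor's formula and (3.4) give

$$0\le\langle Z^j,W^j\rangle=\langle Z^j,W^j-Y^j\rangle=-\tfrac12\|d^j\|^2\big(\langle G,\mathcal Q(d)\rangle+o(1)\big).$$

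Hence $\langle G,\mathcal Q(d)\rangle\le0$. Since $W^j\to0$, we also have

$$\|(W^j-Y^j)Z^j\|^2=\|W^jZ^j\|^2\le\|W^j\|\,\|Z^j\|\,\langle Z^j,W^j\rangle=o(\|d^j\|^2).$$

As $(W^j-Y^j)/\|d^j\|\to-\mathcal Bd$, it follows that $(\mathcal Bd)G=0$. For a partial pair this means $d\in\mathcal N$, contrary to (3.2).

For a full pair we have $Y^j=0$. Thus $\mathcal Bd\preceq0$, and $\lambda_1(\mathcal Bd)=0$. By $(\mathbf T)$ and Lemma 2.1(i), the mapping $(v,\mu)\mapsto B(v)-\mu I$ is a local diffeomorphism. So there is a curve with $B(v_\tau)=\tau\mathcal Bd+\mu_\tau I$ and $v_\tau=\tau d+O(\tau^2)$. For $\tau>0$,

$$\lambda_1(B(v_\tau))=\mu_\tau=\langle G,B(v_\tau)\rangle=\tfrac12\tau^2\langle G,\mathcal Q(d)\rangle+o(\tau^2).$$

This contradicts Assumption 2.1 and proves (3.5).

If $Z(u),Y(u)\succeq0$, then $\lambda_1(B(u+v(u)))=t(u)$, because $Y(u)$ is singular. By (3.5), $v(u)$ is the only minimizer and $\ell(u)=t(u)$.

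Conversely, let $\ell(u)=t(u)$. For a partial pair, $Z(u)\succeq0$ because $G_{11}\succ0$. Then (3.5) shows that $v(u)$ is the minimizer, so $Y(u)\succeq0$.

For a full pair, $Y(u)=0$ and $v(u)$ is a minimizer. The first-order necessary condition gives $Z'\succeq0$ with $\operatorname{tr}Z'=1$ and $D_vB(u+v(u))^\star Z'=0$. These linear equations have only one solution, since the surjectivity in $(\mathbf T)$ persists nearby. Hence $Z(u)=Z'\succeq0$. □

### 3.2 The $\mathcal U$-Lagrangian function of $\lambda_1(A(x))$

Our condition permits strict complementarity to fail at $u=0$. It prescribes how fast strict complementarity must be recovered along the trajectory.

**Definition 3.2** Let $k\ge2$. Condition $(\mathbf T_k)$ holds if there is a regular pair with the following property. For each $C>0$ there is $\rho>0$ such that, whenever $0<\|u\|<\rho$,

- if the pair is full,
$$Z(u)\succeq C\|u\|^kI;\tag{3.6}$$
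- if the pair is partial,
$$Y_{22}(u)-(\mathcal B\nu)_{22}\succeq C\|u\|^{k+1}I\quad\text{for all }\nu\in\mathcal N\text{ with }\|\nu\|\le C\|u\|^k.\tag{3.7}$$

Clearly $(\mathbf T_k)$ implies $(\mathbf T_{k+1})$. If $(\mathbf T)$ holds and $g^*\in\operatorname{ri}\partial f(x^*)$, there is a full regular pair with $Z(0)=G\succ0$, so $(\mathbf T_2)$ holds. We can now state the main result.

**Theorem 3.1** *Let $A$ be smooth, let $g^*\in\partial f(x^*)$ satisfy Assumption 2.1, and let $k\ge2$.*

*(1) Suppose that $(\mathbf T_k)$ holds with the pair $(G,E)$. Then, near $0$, the function $L_{\mathcal U}$ is $C^\infty$ and $w(u)=\{v(u)\}$, where $v$ is smooth and $v(u)=O(\|u\|^2)$. With $\mathcal Q$ given by (2.2),*

$$\langle u,\nabla^2L_{\mathcal U}(0)u\rangle=\langle G,\mathcal Q(u)\rangle=\max_{G'\in\Lambda}\langle G',\mathcal Q(u)\rangle,\qquad u\in\mathcal U.\tag{3.8}$$

*Moreover, every $k$-perturbation of $A$ satisfies $(\mathbf T_k)$ with the same pair, and so has the same properties.*

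*(2) Suppose that $\dim\mathcal U\ge2$. If the $\mathcal U$-Lagrangian of every $k$-perturbation of $A$ is $C^\infty$ on some neighborhood of $0$, then $(\mathbf T_k)$ holds.*

In (2) the neighborhood may depend on the perturbation, and nothing is assumed about minimizers or multipliers. That part is proved in Section 4.

*Proof of (1)* Condition $(\mathbf T_k)$ gives $Z(u),Y(u)\succeq0$ for small $u$. By Proposition 3.1, $\ell=t$ and $w(u)=\{v(u)\}$ near $0$. This proves smoothness.

Fix $u$, and let dots denote derivatives along $\tau\mapsto\tau u$ at $\tau=0$. Since $Y\succeq0$ and $Y(0)=0$, we have $\dot Y=0$ and $\ddot Y\succeq0$. From $ZY=0$ we then get $G\ddot Y=0$. Differentiating (3.4) gives $\mathcal B\dot v=\dot tI$, so $\dot v=0$ and $\dot t=0$. A second differentiation gives

$$\mathcal Q(u)+\mathcal B\ddot v+\ddot Y=\ddot tI.\tag{3.9}$$

Pairing (3.9) with $G'\in\Lambda$ yields $\ddot t\ge\langle G',\mathcal Q(u)\rangle$, with equality for $G'=G$. This is (3.8).

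It remains to treat perturbations. Let $F_1$ be the first component of $F$. For any $\tilde y(u)$ with $\Delta y:=\tilde y(u)-y(u)=O(\|u\|^k)$, the mean value theorem gives

$$F_1(u,\tilde y(u))=\mathcal B\Delta v+\operatorname{diag}(0,\Delta Y_{22})-\Delta t\,I+O(\|u\|^{k+1}).\tag{3.10}$$

Take a $k$-perturbation, with system $\tilde F$. Since $k\ge2$, the pair $(G,E)$ remains regular. Let $\tilde y$ be its new trajectory. We have $\tilde F(u,y(u))=O(\|u\|^k)$, so $\Delta y=O(\|u\|^k)$ by the invertibility in Lemma 3.1. In particular, (3.6) is preserved.

For a partial pair, note that $F_1(u,\tilde y(u))=O(\|u\|^{k+1})$. Pairing (3.10) with $G$ gives $\Delta t=O(\|u\|^{k+1})$. Hence $\mathcal B\Delta v$ lies within $O(\|u\|^{k+1})$ of $\mathcal F_E$. It follows that $\Delta v=\nu(u)+O(\|u\|^{k+1})$ with $\nu(u)\in\mathcal N$ and $\nu(u)=O(\|u\|^k)$. Therefore

$$\tilde Y_{22}(u)=Y_{22}(u)-(\mathcal B\nu(u))_{22}+O(\|u\|^{k+1}).$$

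Since $C$ is arbitrary in (3.7), that condition is preserved as well. □

**Remark 3.1** The smoothness assertion of Huang et al. (2017, Theorem 3.5) is the case $G\succ0$ of part (1). Their formula (3.11) omits the term with $D^2A(x^*)$ in (2.2). For $n=m=1$ and $A(x)=x+x^2$ it gives $0$ instead of $2$. The need for this term is known (Shapiro and Fan 1995), and the maximum in (3.8) is the expression familiar from second-order epi-derivatives.

**Remark 3.2** If $D^2A(x^*)[d,d]\succ0$ for all $d\ne0$, then every $k$-perturbation with $k\ge2$ is matrix convex near $x^*$. For such $A$, the equivalence for $\dim\mathcal U\ge2$ holds within the class of locally matrix convex mappings.

## 4 Necessity of the condition

Throughout this section $\dim\mathcal U\ge2$, and $u_1,u_2$ are the first two coordinates of $u$ in an orthonormal basis. We first obtain joint differentiability in $u$ and in perturbation parameters. This lets us differentiate the optimality conditions at $u=0$ and find a regular pair. We then prove the order conditions.

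### 4.1 Two lemmas on differentiability

The first lemma is a simple relative of the theorem of Boman (1967), which tests smoothness along curves. We write $\partial_z$ for the derivative in the direction $z$.

**Lemma 4.1** *Let $\Theta$ be a Euclidean space and let $\Psi:\mathcal U\times\Theta\to R$ be continuous. Suppose that $u\mapsto\Psi(u,\alpha(u))$ is smooth near $0$ for each affine mapping $\alpha:\mathcal U\to\Theta$. Then for each $N$ there is $\theta^0\in\Theta$ such that $\Psi$ is $C^N$ near $(0,\theta^0)$.*

*Proof* Let $\mathcal A_j$ be the set of those $\alpha$ for which

$$\big|\partial_e^{N+1}[\Psi(\cdot,\alpha(\cdot))]\big|\le j\quad\text{on }\{\|u\|<1/j\}\text{ for all }\|e\|\le1,$$

in the sense of distributions. These sets are closed because $\Psi$ is continuous, and they cover the space of affine mappings. By Baire's theorem, some $\mathcal A_j$ contains all mappings $u\mapsto\theta+Mu$ with $(\theta,M)$ near some $(\theta^0,M^0)$.

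Apply Fubini's theorem in the coordinates $(u,\theta)\mapsto(u,\theta+Mu)$. It shows that, for $M$ near $M^0$ and $0<\|e\|<1$, the distribution $\partial_{(e,Me)}^{N+1}\Psi$ is bounded on a fixed neighborhood of $(0,\theta^0)$.

The vectors $(e,Me)$ fill an open set. By polarization, the operators $\partial_{(e,Me)}^{N+1}$ therefore span all partial derivatives of order $N+1$. Thus all these derivatives of $\Psi$ are bounded near $(0,\theta^0)$, and $\Psi$ is $C^N$ there. □

Now put $p=k+1$, $\mathcal X=S_r\times\mathcal V$ and $\Theta=\mathcal X\times\mathcal X$. On an open box centered at $(0,\theta^0)$, let $\mathcal C^j$, $j\ge1$, be the class of scalar or vector valued $C^j$ functions $h(u,\theta)$ such that

$$u_2^p\,\partial_{(\xi,0)}h=u_1^p\,\partial_{(0,\xi)}h\quad\text{for all }\xi\in\mathcal X.\tag{4.1}$$

Both derivatives in (4.1) act on $\theta=(\theta_1,\theta_2)$. Smooth functions of $u$ and of members of $\mathcal C^j$ belong to $\mathcal C^j$.

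**Lemma 4.2** *If $h\in\mathcal C^j$ and $j\ge p+2$, then $\mathsf D_\xi h:=u_1^{-p}\partial_{(\xi,0)}h$ extends to a member of $\mathcal C^{j-p-1}$. The operator $\mathsf D_\xi$ is linear in $\xi$ and obeys the product and chain rules.*

*Proof* Differentiate (4.1) fewer than $p$ times with respect to $u_1$. We see that $\partial_{(\xi,0)}h$ and its first $p-1$ derivatives in $u_1$ vanish where $u_1=0$ and $u_2\neq0$. By continuity they vanish wherever $u_1=0$.

Taylor's formula with integral remainder now shows that the quotient is $C^{j-1-p}$. Identity (4.1) for the quotient and the stated rules hold where $u_1\neq0$, and hence everywhere by continuity. □

### 4.2 Existence of a regular pair

**Proposition 4.1** *Under the hypotheses of Theorem 3.1(2), some polynomial $k$-perturbation of $B$ has a regular pair whose trajectory satisfies $Z(u)\succeq0$ and $Y(u)\succeq0$ for all small $u$.*

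*Proof* By Lemma 2.1(ii) we may replace $B$ by its Taylor polynomial of degree $k$, decreasing $\delta$ if necessary. For $(H,a)\in\mathcal X$ define

$$\Phi(u,H,a)=\min_{v\in\mathcal V,\ \|v\|\le\delta}\{\lambda_1(B(u+v)+H)+\langle a,v\rangle\},$$

and set $\Psi(u,\theta)=\Phi(u,\,u_1^p\theta_1+u_2^p\theta_2)$.

For affine $\alpha$, the function $\Psi(u,\alpha(u))$ is the function $\ell$ of the $k$-perturbation $B(u+v)+H(u)+\langle a(u),v\rangle I$, where $(H(u),a(u))=u_1^p\alpha_1(u)+u_2^p\alpha_2(u)$. So it is smooth near $0$. By Lemma 4.1, $\Psi$ is $C^{3p+4}$ near some point $(0,\theta^0)$.

The function $\Psi$ is constant in the direction $(u_2^p\xi,-u_1^p\xi)$ of $\Theta$, so $\Psi\in\mathcal C^{3p+4}$. We work on a small box about $(0,\theta^0)$, and $(H,a)$ now stands for $u_1^p\theta_1+u_2^p\theta_2$. Note that $\mathsf D_\xi(H,a)=\xi$. We proceed in four steps.

**(1) The optimality conditions.** Define $Z,v,t,Y\in\mathcal C^{2p+3}$ by

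$$\mathsf D_{(H',a')}\Psi=\langle Z,H'\rangle+\langle v,a'\rangle,\qquad t=\Psi-\langle a,v\rangle,\qquad Y=tI-B(u+v)-H .$$

Let $u_1\neq0$. Then $\Phi(u,\cdot)$ is differentiable at $(H,a)$, with gradient $(Z,v)$. Let $\bar v$ be a minimizer in the definition of $\Phi$. By Assumption 2.1, such minimizers tend to $0$ as $u\to0$. For small $W\in S_r$ and $d,a'\in\mathcal V$ we have

$$\Phi\big(u,\ H+W+B(u+\bar v)-B(u+\bar v+d),\ a+a'\big)\le\lambda_1\big(B(u+\bar v)+H+W\big)+\langle a+a',\bar v+d\rangle,$$

with equality at $(W,d,a')=0$. Varying $a'$ gives $v=\bar v$. Varying $d$ gives $D_vB(u+v)^\star Z+a=0$. Varying $W$ gives $Z\in\partial\lambda_1(B(u+v)+H)$. Thus

$$D_vB(u+v)^\star Z+a=0,\quad \operatorname{tr}Z=1,\quad ZY=0,\quad Z\succeq0,\quad Y\succeq0.\tag{4.2}$$

By continuity, (4.2) holds on the whole box. At $(0,\theta^0)$ we have $v=0$, $t=0$, $Y=0$, and $G:=Z(0,\theta^0)\in\Lambda$. Applying $\mathsf D_\xi$ to $ZY=0$ and multiplying by $Y$ or $Z$ also gives, on the whole box,

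$$Y(\mathsf D_\xi Z)Y=0,\qquad Z(\mathsf D_\xi Y)Z=0.\tag{4.3}$$

**(2) A dichotomy.** For $\xi=(H',a')$, let dots denote applications of $\mathsf D_\xi$, evaluated at $(0,\theta^0)$. Lemma 4.2 permits two applications. We obtain

$$\mathcal B\dot v+\dot Y-\dot tI=-H',\qquad \mathcal B^\star\dot Z+\mathcal H\dot v=-a',\qquad \operatorname{tr}\dot Z=0,\tag{4.4}$$

together with $G\dot Y=0$ and $G\ddot Y+2\dot Z\dot Y=0$. Use blocks with respect to $\operatorname{range}G\oplus\ker G$, and put $q=\dim\ker G$. The last two identities give

$$\dot Y=\operatorname{diag}(0,\dot Y_{22}),\qquad \dot Z_{22}\dot Y_{22}=0.\tag{4.5}$$

Consider the linear mapping $\pi:\mathcal X\to S_q$ given by $\pi\xi=\dot Z_{22}-\dot Y_{22}$. If $\pi\xi=0$, then $\dot Z_{22}=0$ and $\dot Y=0$ by (4.5). By (4.4), such a $\xi$ is determined by $(\dot v,\dot t,\dot Z)$. This triple lies in a space of dimension

$$\dim\mathcal V+1+(\dim S_r-\dim S_q-1)=\dim\mathcal X-\dim S_q .$$

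Hence $\pi$ is onto. Moreover, $\dot Z_{22}=\kappa(\pi\xi)$ for a linear mapping $\kappa:S_q\to S_q$.

By (4.5), the ranges of $\dot Z_{22}$ and $\dot Y_{22}$ are orthogonal, so their ranks add up to the rank of $\pi\xi$. Consequently $\kappa(ee^\top)\in\{0,ee^\top\}$ for each unit vector $e\in R^q$. These rank-one matrices form a connected set that spans $S_q$. Therefore $\kappa$ is either the identity or zero. If $q=0$, we regard $\kappa$ as the identity.

**(3) The regular pair.** Suppose first that $\kappa$ is the identity. Then $\dot Y=0$ for all $\xi$, and (4.4) gives $(\mathbf T)$. So $(G,R^r)$ is regular.

Choose $\xi$ with $\dot Z_{22}=I$, and then $\mu$ so large that $\dot Z+\mu G\succ0$. Near $(0,\theta^0)$ we have $\mathsf D_\xi Z+\mu Z\succ0$, while $Y(\mathsf D_\xi Z+\mu Z)Y=0$ by (4.2) and (4.3). Thus $Y=0$ there, and $(Z,Y)$ has the form (3.3).

Suppose next that $q\ge1$ and $\kappa=0$, and put $E=\operatorname{range}G$. Then (4.4) and (4.5) give (3.1). To prove (3.2), take $\xi=(0,a')$ with $a'\in\mathcal N$. Pairing the first equation of (4.4) with $G$ gives $\dot t=0$, so $\dot v\in\mathcal N$. Since $\dot Z_{22}=0$, the second equation gives

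$$\langle\mathcal H\dot v,\nu\rangle=-\langle a',\nu\rangle\quad\text{for all }\nu\in\mathcal N .$$

So the compression $\mathcal H_{\mathcal N}$ of $\mathcal H$ to $\mathcal N$ is invertible, and $\dot v=-\mathcal H_{\mathcal N}^{-1}a'$. The function $\Phi$ is concave in $a$. Hence $\mathsf D_\xi^2\Psi\le0$ where $u_1\neq0$, and by continuity $\langle\dot v,a'\rangle=\ddot\Psi\le0$. It follows that $\mathcal H_{\mathcal N}\succ0$, and $(G,E)$ is regular.

Now choose $\xi$ with $\dot Y_{22}=I$. Near $(0,\theta^0)$, the quadratic form of $\mathsf D_\xi Y$ is positive definite on $E^\perp$. By (4.3) it vanishes on $\operatorname{range}Z$. Hence $\operatorname{rank}Z\le\dim E$. Since $Z_{11}\succ0$ and $ZY=0$, the pair $(Z,Y)$ again has the form (3.3), with $X=Z_{21}Z_{11}^{-1}$.

**(4) The trajectory.** Fix $\theta=\theta^0$. Then $B(u+v)+H+\langle a,v\rangle I$ is a polynomial $k$-perturbation of $B$, and the pair found in step (3) is regular for it. By (4.2), the functions $v,\Psi,Z,Y$ solve its system (3.4), with $\Psi$ in the role of $t$. By the uniqueness in Lemma 3.1 they form its trajectory. The required signs are part of (4.2). □

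### 4.3 Proof of Theorem 3.1(2)

By part (1), it suffices to prove $(\mathbf T_k)$ for one $k$-perturbation. We may therefore assume that $B$ is the polynomial given by Proposition 4.1. Its trajectory $y(u)$ is smooth and semialgebraic, with $Z(u),Y(u)\succeq0$.

Suppose that (3.6) or (3.7) fails for some $C>0$ along a sequence $0\neq u^j\to0$. Passing to a subsequence, let $u^j/\|u^j\|\to\omega$, and choose a unit vector $\omega'\in\mathcal U$ orthogonal to $\omega$. Put

$$\psi_i(u)=2C\big(\langle\omega,u\rangle^i-\langle\omega',u\rangle^i\big),\qquad i=k,\ k+1.$$

Then $\psi_i(u^j)/\|u^j\|^i\to2C$, and $\psi_i(\tau\omega')<0$ for $\tau>0$. We modify $y$ into a mapping $\tilde y$, leaving unchanged the components that are not mentioned.

*Full pair.* Set

$$\tilde Z=\frac{Z-\psi_kI}{1-r\psi_k}.$$

Then $\tilde Z(u^j)\not\succeq0$ for large $j$, while $\tilde Z(\tau\omega')\succ0$ for small $\tau>0$.

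*Partial pair.* Let $\nu^j$ violate (3.7) at $u^j$. For large $j$ the vectors $\nu^j/\langle\omega,u^j\rangle^k$ are bounded, so they lie in a fixed simplex of $\mathcal N$. The smallest eigenvalue is a concave function. Hence some vertex $\nu$ of the simplex satisfies, along a subsequence,

$$\lambda_{\min}\big(Y_{22}(u^j)-\langle\omega,u^j\rangle^k(\mathcal B\nu)_{22}\big)<C\|u^j\|^{k+1}.$$

Set

$$\tilde v=v+\langle\omega,u\rangle^k\nu,\qquad \tilde Y_{22}=Y_{22}-\langle\omega,u\rangle^k(\mathcal B\nu)_{22}-\psi_{k+1}I .$$

Then $\tilde Y_{22}(u^j)\not\succeq0$ for large $j$, while $\tilde Y_{22}(\tau\omega')\succ0$ for small $\tau>0$.

In both cases $\tilde y-y=O(\|u\|^k)$ and $\operatorname{tr}\tilde Z=1$. Using (3.10), we obtain

$$F(u,\tilde y(u))=(H(u),a(u),0),\qquad H(u)=O(\|u\|^{k+1}),\quad a(u)=O(\|u\|^k).$$

Therefore

$$\tilde B(u+v)=B(u+v)-H(u)-\langle a(u),v-\tilde v(u)\rangle I$$

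is a semialgebraic $k$-perturbation of $B$. Substitution in (3.4) shows that its trajectory is exactly $\tilde y$.

Its value function $\tilde\ell$ is semialgebraic, and it is smooth near $0$ by hypothesis. So $\tilde\ell-\tilde t$ is analytic on a ball about $0$. By Proposition 3.1, this difference vanishes on a neighborhood of $\tau\omega'$ for small $\tau>0$. It must then vanish on the whole ball. But the same proposition shows that it is nonzero at $u^j$ for large $j$. This contradiction completes the proof. □

## 5 Application

At orders one and two the criterion can be checked without computing a trajectory.

**Corollary 5.1** *Let Assumption 2.1 hold.*

*(i) If $\mathcal U\neq\{0\}$, then $(\mathbf T_2)$ holds if and only if one of the following is true.*

- *(a) Condition $(\mathbf T)$ holds and $g^*\in\operatorname{ri}\partial f(x^*)$.*
- *(b) There is a singular multiplier $G$, with range $E$, such that $S_r=\operatorname{range}\mathcal B\oplus\operatorname{lin}\{I\}\oplus\mathcal F_E$, and the component $\Sigma(u)$ of $-\mathcal Q(u)$ in $\mathcal F_E$ is positive definite on $E^\perp$ for all $u\in\mathcal U\setminus\{0\}$.*

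*(ii) If $\dim\mathcal U\ge2$ and $g^*\in\operatorname{ri}\partial f(x^*)$, then $(\mathbf T)$ holds if and only if the $\mathcal U$-Lagrangian of every $1$-perturbation of $A$ is smooth near $0$.*

*Proof* (i) We already know that (a) implies $(\mathbf T_2)$. Let $(\mathbf T_2)$ hold with a full pair. If $Ge=0$ for some $e\ne0$, the nonnegative smooth function $e^\top Z(u)e$ vanishes at $0$. It is then $O(\|u\|^2)$, contrary to (3.6). So $G\succ0$, which gives (a).

If $(\mathbf T_2)$ holds with a partial pair, then $Y(u)=O(\|u\|^2)$. Since $(\mathcal B\nu)_{22}\neq0$ for $\nu\in\mathcal N\setminus\{0\}$, condition (3.7) forces $\mathcal N=\{0\}$. Pairing with $G$ shows that $\mathcal N=\{0\}$ holds exactly when the sum in (3.1) is direct.

Whenever that sum is direct, differentiating (3.4) gives $\dot v=0$ and $\dot Y=0$. Then (3.9) gives $Y(u)=\frac12\Sigma(u)+O(\|u\|^3)$. So (3.7) with $k=2$ is equivalent to the definiteness in (b).

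(ii) Condition (a) is preserved by $1$-perturbations, which proves one direction. For the other, apply Theorem 3.1(2) with $k=2$ to the $1$-perturbation whose reduced mapping is $d\mapsto DB(0)d$. It has $\mathcal Q=0$, so (b) is impossible and (a) holds. □

The next corollary treats the simplest failure of transversality.

**Corollary 5.2** *Let $g^*\in\operatorname{ri}\partial f(x^*)$ and $\mathcal U\neq\{0\}$. Suppose that $\operatorname{range}\mathcal B+\operatorname{lin}\{I\}$ is a hyperplane, so that $\Lambda$ is a segment $[G_-,G_+]$. If $G_+$ has rank $r-1$ and $\langle G_+-G_-,\mathcal Q(u)\rangle>0$ for all $u\in\mathcal U\setminus\{0\}$, then $(\mathbf T_2)$ holds with $G=G_+$.*

*Proof* Let $e$ span $\ker G_+$. The segment contains a positive definite matrix, so $e^\top G_-e>0$. Since $G_--G_+$ is normal to the hyperplane, $ee^\top$ does not lie in it. This gives the direct sum in (b).

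Write $\Sigma(u)=\sigma(u)ee^\top$. Pairing with $G_--G_+$ gives $\sigma(u)\,e^\top G_-e=\langle G_+-G_-,\mathcal Q(u)\rangle>0$ for $u\neq0$. □

In the following examples $x^*=0$, and $u$ is a vector variable.

**Example 5.1** (No transversality and no partial smoothness) Consider the matrix convex mapping

$$A(u,v)=\begin{pmatrix}\|u\|^2&v\\v&0\end{pmatrix},\qquad g^*=(0,\gamma),\quad|\gamma|<1 .$$

For scalar $u$ this is the example in Section 4.1 of Huang et al. (2017). It violates $(\mathbf T)$, so their main theorem does not cover it. With $\beta=\sqrt{1-\gamma^2}$ we have

$$G_\pm=\frac12\begin{pmatrix}1\pm\beta&\gamma\\\gamma&1\mp\beta\end{pmatrix},\qquad \mathcal Q(u)=\operatorname{diag}(2\|u\|^2,0).$$

By Corollary 5.2, this mapping and all its $2$-perturbations have smooth $\mathcal U$-Lagrangians. Direct calculation gives $L_{\mathcal U}(u)=\frac12(1+\beta)\|u\|^2$ and $v(u)=\gamma\|u\|^2/(2\beta)$, in agreement with (3.8). The trajectory depends on the subgradient. Moreover, $f$ is smooth away from $0$ while $\partial f(0)$ is a segment, so $f$ is not partly smooth at $0$.

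The affine mapping

$$\begin{pmatrix}0&v&u^\top\\v&0&0\\u&0&-I\end{pmatrix}$$

has the same $\mathcal B$ and $\mathcal Q(u)$. So Theorem 3.1 covers nontransversal cases in the setting of Oustry (1999) as well.

Finally, take $\gamma=0$ and $\dim\mathcal U\ge2$, and replace $\|u\|^2$ in the first mapping by $\|u\|^{2j}$ with $j\ge2$. Then $\mathcal N=\{0\}$ and $Y_{22}(u)=\|u\|^{2j}$, so $(\mathbf T_{2j})$ holds. Condition $(\mathbf T_{2j-1})$ fails, because the perturbed entry $u_1^{2j}-u_2^{2j}$ gives $L_{\mathcal U}(u)=\max\{u_1^{2j}-u_2^{2j},0\}$. Thus the sequence of conditions $(\mathbf T_k)$ does not stabilize.

**Example 5.2** (A boundary subgradient) Let

$$A(u,v)=\begin{pmatrix}\|u\|^2+v_1^2&v_2\\v_2&v_1\end{pmatrix},\qquad g^*=0 .$$

The only multiplier is $G=\operatorname{diag}(1,0)$, so $g^*\notin\operatorname{ri}\partial f(0)$. At $u=0$ the identity $(f-v_1^2)(f-v_1)=v_2^2$ gives $f\ge\|v\|^2$ for small $v$, which is Assumption 2.1. The partial pair is regular, with $\mathcal N=\{v:v_2=0\}$, $v(u)=0$ and $Y_{22}(u)=\|u\|^2$. Hence $(\mathbf T_3)$ holds.

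**Example 5.3** (The limits of the converse) Let $A(u)=\operatorname{diag}(\|u\|^2,-\|u\|^2)$. Then $\mathcal V=\{0\}$, and (3.1) fails for every pair.

If $u$ is scalar, each $2$-perturbation has the form $u^2M(u)$ with $M$ smooth and $M(0)=\operatorname{diag}(1,-1)$. Its largest eigenvalue is smooth near $0$. So Theorem 3.1(2) is false for $\dim\mathcal U=1$.

If $\dim\mathcal U\ge2$, the function $L_{\mathcal U}(u)=\|u\|^2$ is still smooth. By the theorem, however, perturbations of arbitrarily high order destroy this smoothness. Thus $(\mathbf T_k)$ is necessary for smoothness of all $k$-perturbations, but not for smoothness of one individual $\mathcal U$-Lagrangian.

## 6 Conclusions

Under quadratic growth on $\mathcal V$, we have replaced transversality and the relative interior condition by the weaker conditions $(\mathbf T_k)$. They give a smooth $\mathcal U$-Lagrangian, a smooth trajectory of minimizers and an explicit $\mathcal U$-Hessian. For $\dim\mathcal U\ge2$ and $k\ge2$, condition $(\mathbf T_k)$ is the weakest condition on derivatives up to order $k$ that guarantees smoothness.

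Two questions are not settled here. One is the exact condition for $\dim\mathcal U=1$. The other is the corresponding classification when perturbations must preserve a block or sparsity structure.
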